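\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\begin{center}
  \rule{\linewidth}{1pt}\\[0.4cm]
  {\sffamily\bfseries\large Explicit cones of uniqueness and ambiguity in\\
    one-dimensional phase retrieval with non-negativity constraints}\\[4pt]
  \rule{\linewidth}{1pt}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent
{\sffamily\bfseries Abstract:} In phase retrieval, a signal has to be
reconstructed from the modulus of its Fourier transform, and it is often
known in advance to be non-negative. Beinert showed that, for finitely
supported signals on the integers, both uniqueness and non-uniqueness then
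occur on cones of infinite Lebesgue measure. We give a short, self-contained
proof of this theorem in which both cones are defined by explicit
inequalities. The uniqueness part, which carries most of the original
argument, is reduced to two elementary estimates in the time domain. The
proof needs neither a classification of the solutions nor the continuity of
polynomial zeros.\par}

\section{Introduction}

Detectors in crystallography, astronomy, and optics commonly record the
modulus of a Fourier transform and lose its phase. In one dimension, such
data rarely determine a finitely supported signal, because the zeros of an
associated polynomial can be reflected at the unit circle without affecting
the measurements \cite{BS79,BP15}. Further knowledge about the signal is
therefore required.

Several kinds of knowledge are known to help. Additional magnitudes or phases
in the time domain are studied in \cite{BP16}. In \cite{HES16}, a large
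impulse is placed in front of the signal, so that the search can be
restricted to minimum phase signals. A survey of these and other approaches
is given in \cite{BBE17}.

The present paper concerns non-negativity. By a theorem of Beinert
\cite[Theorem~5.5]{Bei16}, this constraint enforces uniqueness on one cone of
infinite measure and fails to do so on another. The original proof, which is
the only one we know of, starts from the description of all solutions by
their zeros. It translates non-negativity into half-plane and disc conditions
on one conjugate pair of zeros, and it places this pair in a narrow band in
order to exclude all competing solutions. The continuity of roots then
extends the constructed examples to open sets.

We avoid all of these steps. Our main observation is that three numbers,
which can be read directly from the data, may force \emph{every} non-negative
solution to carry more than half of its mass at an end point of its support.
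The triangle inequality then gives uniqueness. For non-uniqueness, we keep
the idea of reflecting negative real zeros from \cite[Lemma~5.3]{Bei16} and
\cite[Section~4.3]{BP16}, but we produce these zeros by strict linear
inequalities, so that no perturbation argument is needed.

Section~\ref{sec:problem} fixes the notation and identifies the three
numbers. Section~\ref{sec:unique} contains the criterion for uniqueness, and
section~\ref{sec:ambiguous} the criterion for non-uniqueness. Beinert's
theorem is deduced in section~\ref{sec:main}, together with the exact range
of support lengths for which it holds. No cited result is used in the proofs.

\section{The phase retrieval problem}
\label{sec:problem}

For a real signal $x=(x[n])_{n\in\Z}$ with finite support, we denote the
Fourier transform and the autocorrelation by
\[
  \widehat x(\omega):=\sum_{n\in\Z}x[n]\,\mathrm e^{-\mathrm i\omega n}
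  \qquad\text{and}\qquad
  a_x[n]:=\sum_{k\in\Z}x[k]\,x[k+n].
\]
Multiplying out gives $|\widehat x|^2=\widehat{a_x}$. Hence
$|\widehat y|=|\widehat x|$ is equivalent to $a_y=a_x$.

Let $x$ be non-negative with support $\{0,\dots,N-1\}$. A \emph{solution} of
the phase retrieval problem for $x$ is a non-negative, finitely supported
signal $y$ with $|\widehat y|=|\widehat x|$. Since time shifts do not change
the data, we always place the first non-zero component of $y$ at $0$. If the
last one is at $M$, then the last non-zero component of $a_y$ is
$a_y[M]=y[0]\,y[M]$, which forces $M=N-1$. We may thus regard $x$ and $y$ as
vectors in $\R^N$, where inner components of $y$ are allowed to vanish.

Together with $y$, its \emph{reflection} $(y[N-1],\dots,y[0])$ is a solution.
We call $x$ \emph{uniquely recoverable} if there is no solution other than
$x$ and its reflection.

Comparing the values $|\widehat x(0)|$, $a_x[0]$, and $a_x[N-1]$ with their
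counterparts for $y$, we see that every solution satisfies
\begin{equation}
  \label{eq:inv}
  \|y\|_1=\|x\|_1,\qquad
  \|y\|_2^2=\|x\|_2^2,\qquad
  y[0]\,y[N-1]=x[0]\,x[N-1].
\end{equation}
The first of these identities relies on the non-negativity.

\section{Signals with a dominant component}
\label{sec:unique}

A component $y[k]$ of a non-negative vector is called \emph{dominant} if
$y[k]>\frac12\|y\|_1$, that is, if it exceeds the sum of all other
components. We first compare two signals that are dominated by their first
components.

\begin{Lemma}
  \label{lem:dominant}
  Let $x,y\in\R^N$ be non-negative with $a_x=a_y$. If $x[0]$ and $y[0]$ are
  dominant, then $x=y$.
\end{Lemma}

\begin{proof}
  Put $u:=x+y$ and $v:=x-y$, and let all indices range over
  $\{0,\dots,N-1\}$. For each $n$, we have
  \begin{equation}
    \label{eq:linear}
    \sum_{|j-k|=n}u[j]\,v[k]
    =\sum_{|j-k|=n}\bigl(x[j]\,x[k]-y[j]\,y[k]\bigr)=0,
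  \end{equation}
  because the mixed terms for $(j,k)$ and $(k,j)$ cancel and $a_x=a_y$. On
  the left, the only term with $j=0$ is $u[0]\,v[n]$. We bound it by the
  remaining terms and sum over $n$, which yields
  \[
    u[0]\,\|v\|_1
    \le\sum_{n=0}^{N-1}\ \sum_{\substack{|j-k|=n\\ j\ge1}}u[j]\,|v[k]|
    =\Bigl(\sum_{j\ge1}u[j]\Bigr)\|v\|_1 .
  \]
  Since $u[0]>\sum_{j\ge1}u[j]$ by assumption, it follows that $v=0$.
\end{proof}

\begin{Remark}
  The statement of Lemma~\ref{lem:dominant} is known. Such signals have
  minimum phase by a bound on polynomial zeros, and the minimum phase
  solution is unique, see \cite[Proposition~1 and Section~4.1]{HES16}. The
  proof above is instead the classical argument for diagonally dominant
  matrices, applied to the system \eqref{eq:linear}. Up to a factor in one
  row, its matrix is the derivative of the autocorrelation map, which also
  underlies Wilson's method for spectral factorization \cite{Wil69}.
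\end{Remark}

Lemma~\ref{lem:dominant} makes an assumption on the competitor $y$. The next
result shows that, up to reflection, this assumption follows from two
conditions on $x$ alone.

\begin{Proposition}
  \label{prop:unique}
  For $N\ge1$, every signal in
  \[
    U:=\bigl\{x\in(0,\infty)^N:\
      \|x\|_2^2>\tfrac12\|x\|_1^2\ \text{ and }\
      x[0]\,x[N-1]>\tfrac1{16}\|x\|_1^2\bigr\}
  \]
  is uniquely recoverable.
\end{Proposition}

\begin{proof}
  Let $y$ be a solution for $x\in U$, let $y[k]$ be a largest component, and
  put $s:=\|x\|_1=\|y\|_1$. By \eqref{eq:inv},
  \[
    s\,y[k]\ge\|y\|_2^2>\tfrac12 s^2,
  \]
  so $y[k]$ is dominant. If $0<k<N-1$, then $y[0]+y[N-1]<s/2$ and hence
  \[
    y[0]\,y[N-1]\le\tfrac14\bigl(y[0]+y[N-1]\bigr)^2
    <\tfrac1{16}s^2<x[0]\,x[N-1],
  \]
  contrary to \eqref{eq:inv}. Thus every solution, including $x$ itself, has
  a dominant first or last component. After reflecting $x$ and $y$ where
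  necessary, Lemma~\ref{lem:dominant} gives $x=y$.
\end{proof}

\section{Signals with non-negative ambiguities}
\label{sec:ambiguous}

To obtain the opposite behaviour, we prescribe the signs of the polynomial
$X(z):=\sum_{n=0}^{N-1}x[n]\,z^n$ at $N$ points. Note that
$\widehat x(\omega)=X(\mathrm e^{-\mathrm i\omega})$.

\begin{Proposition}
  \label{prop:ambiguous}
  For $N\ge3$, every signal in
  \[
    A:=\bigl\{x\in\R^N:\ (-1)^{j-1}X(-j)>0\ \text{ for } j=1,\dots,N\bigr\}
  \]
  has positive components and is not uniquely recoverable.
\end{Proposition}

\begin{proof}
  By the intermediate value theorem, $X$ has zeros $-t_j$ with $j<t_j<j+1$
  for $j=1,\dots,N-1$. Therefore $X(z)=c\prod_{j=1}^{N-1}(z+t_j)$, where
  $c>0$ because $X(-1)>0$. For $J\subseteq\{1,\dots,N-1\}$, let
  \[
    X_J(z):=c\prod_{j\in J}(1+t_jz)\prod_{j\notin J}(z+t_j).
  \]
  Each of these polynomials, including $X_\emptyset=X$, has $N$ positive
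  coefficients. Since $|1+tz|=|z+t|$ for real $t$ and $|z|=1$, each
  coefficient vector is a solution. The zeros of $X_J$ in $(-1,0)$ are the
  numbers $-1/t_j$ with $j\in J$, so different sets $J$ give different
  solutions. Hence there are at least $2^{N-1}>2$ of them.
\end{proof}

\begin{Remark}
  Although it is not needed below, the exact count in
  \cite[Lemma~5.3]{Bei16} holds on all of $A$. The polynomial $Y$ of any
  solution satisfies
  \[
    Y(z)\,Y(1/z)=\sum_{n\in\Z}a_x[n]\,z^n=X(z)\,X(1/z),
  \]
  so it vanishes at $-t_j$ or at $-1/t_j$ for each $j$. Having degree $N-1$,
  it is a constant multiple of some $X_J$, and $Y(1)=X(1)=X_J(1)>0$ gives
  $Y=X_J$. Reflection replaces $J$ by its complement. Thus there are exactly
  $2^{N-2}$ solutions up to reflection.
\end{Remark}

\section{Cones of uniqueness and ambiguity}
\label{sec:main}

Both criteria consist of finitely many strict homogeneous inequalities. To
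prove Beinert's theorem, it only remains to name one point in each set.

\begin{Theorem}
  \label{the:main}
  Consider the non-negative signals with support $\{0,\dots,N-1\}$ and their
  recovery from the Fourier intensity under the non-negativity constraint.
  \begin{enumerate}
  \item[\upshape(i)] For every $N\ge1$, the signals that are uniquely
    recoverable up to reflection form an unbounded set containing an open
    cone of infinite Lebesgue measure.
  \item[\upshape(ii)] For every $N\ge3$, the same is true of the signals that
    are not uniquely recoverable. For $N\le2$, there are no such signals.
  \end{enumerate}
\end{Theorem}

\begin{proof}
  The sets $U$ and $A$ are open and invariant under multiplication by
  positive numbers. A non-empty set of this kind contains balls of
  arbitrarily large radius, so it is unbounded and has infinite measure. By
  Propositions~\ref{prop:unique} and~\ref{prop:ambiguous}, they are therefore
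  the required cones, provided that they are non-empty.

  For $N=1$, we have $U=(0,\infty)$. For $N\ge2$, the set $U$ contains
  $x=(2,\varepsilon,\dots,\varepsilon,1)$ with $\varepsilon:=1/(10N)$, since
  $\|x\|_1^2<3.1^2<10$, $\|x\|_2^2\ge5$, and $x[0]\,x[N-1]=2$. The set $A$
  contains the coefficient vector of $\prod_{k=1}^{N-1}(z+k+\frac12)$, since
  at $z=-j$ exactly $j-1$ factors are negative and the others are positive.

  Finally, if $N\le2$, then the sum and the product in \eqref{eq:inv}
  determine the components of a solution up to their order.
\end{proof}

\begin{Remark}
  In \cite[Theorem~5.5]{Bei16}, both assertions are stated for $N>0$, while
  the uniqueness construction given there assumes $N>3$.
  Theorem~\ref{the:main} covers all lengths and shows that the restriction
  $N\ge3$ in the second assertion is necessary.
\end{Remark}

{\footnotesize
\begin{thebibliography}{BBE17}

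\bibitem[BBE17]{BBE17}
\textsc{Bendory}, Tamir; \textsc{Beinert}, Robert; \textsc{Eldar}, Yonina~C.:
\emph{Fourier phase retrieval: uniqueness and algorithms}.
May 2017. -- arXiv:1705.09590

\bibitem[Bei16]{Bei16}
\textsc{Beinert}, Robert:
\emph{Non-negativity constraints in the one-dimensional discrete-time phase
retrieval problem}. May 2016. -- arXiv:1605.05482

\bibitem[BP15]{BP15}
\textsc{Beinert}, Robert; \textsc{Plonka}, Gerlind:
Ambiguities in one-dimensional discrete phase retrieval from Fourier
magnitudes. In: \emph{Journal of Fourier Analysis and Applications} 21
(2015), No.~6, pp.~1169--1198

\bibitem[BP16]{BP16}
\textsc{Beinert}, Robert; \textsc{Plonka}, Gerlind:
\emph{Enforcing uniqueness in one-dimensional phase retrieval by additional
signal information in time domain}. 2016. -- arXiv:1604.04493

\bibitem[BS79]{BS79}
\textsc{Bruck}, Yu.~M.; \textsc{Sodin}, L.~G.:
On the ambiguity of the image reconstruction problem.
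In: \emph{Optics Communications} 30 (1979), No.~3, pp.~304--308

\bibitem[HES16]{HES16}
\textsc{Huang}, Kejun; \textsc{Eldar}, Yonina~C.;
\textsc{Sidiropoulos}, Nicholas~D.:
Phase retrieval from 1D Fourier measurements: convexity, uniqueness, and
algorithms. In: \emph{IEEE Transactions on Signal Processing} 64 (2016),
No.~23, pp.~6105--6117. -- Numbering as in arXiv:1603.05215

\bibitem[Wil69]{Wil69}
\textsc{Wilson}, G.:
Factorization of the covariance generating function of a pure moving average
process. In: \emph{SIAM Journal on Numerical Analysis} 6 (1969), No.~1,
pp.~1--7

\end{thebibliography}}

\end{document}
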